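\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\hup}{h_{\textnormal{up}}}
\newcommand{\hlow}{h_{\textnormal{low}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Proof of the Iteration Bound\\ for Attacks on Ranking Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of a saliency map can be studied through the effort needed to attack its top-$k$ features.
Chen et al.\ (NeurIPS 2024) state that a multi-objective trust-region attack generates an $\epsilon$-critical point within $\lceil(\hup-\hlow)\kappa/\epsilon^2\rceil$ iterations, and derive this from five lemmas.
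We give a short, self-contained proof by showing that the squared predicted decreases of all iterations sum to at most $\kappa(\hup-\hlow)$.
The constant is explicit, and no lower bound on the trust-region radius is needed.
The result contains the theorem as printed and adds a strict joint criticality guarantee.
If the theorem is instead read as saying that the attack always exits its loop, it is false for a smooth classifier with three features.
One extra line in the algorithm makes that reading true, with the same proof and the same constant.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Saliency maps explain a prediction by ranking input features, and small perturbations can reorder the ranking \cite{ghorbani}.
Chen et al.\ \cite{chen} defend against this with R2ET, a training method that widens the gaps between salient and non-salient features.
Their main convergence result, Theorem 5.1 (Theorem A.10 in their appendix), concerns an attacker who lowers all the gaps together while keeping the prediction almost fixed.
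If the gaps lie in $[\hlow,\hup]$, it says that the attack generates an $\epsilon$-first-order critical point in at most
\begin{equation}
\label{eq:claim}
\left\lceil(\hup-\hlow)\frac{\kappa}{\epsilon^2}\right\rceil
\end{equation}
iterations, with $\kappa$ independent of $\epsilon$.

\medskip\noindent\textbf{Challenges.}
The existing argument has five stages \cite[Lemmas A.5--A.9]{chen}: a model decrease estimate, a list of invariants, a lower bound on the radius, a logarithmic count of rejections, and a uniform decrease per accepted step.
The first three are referred to a single-objective analysis \cite{cgt}.
Second, the model decrease estimate does not carry over to several objectives, because a common step may achieve much less than a step chosen for one objective.
Finally, \cite{chen} defines approximate criticality by $\chi_\ell\le\epsilon$, whereas the loop exits only when some $\chi_\ell<\epsilon$.
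The two conditions behave very differently, so a proof has to say which one it delivers.

\medskip\noindent\textbf{Contributions.}
Our proof of Theorem~\ref{thm:main} rests on one observation: \emph{any} point that lowers a merit function by $\delta$ is feasible, and lowers a fixed penalty function by at least $\delta$.
Applied to the accepted steps, this gives a telescoping sum.
Applied to shortened copies of the rejected steps, it gives a geometric sum.
The two sums yield Eq.~(\ref{eq:claim}) directly, without the radius bound, the logarithmic count, or the uniform decrease.
The whole proof is in Appendix~\ref{app:main} and uses only convexity and Taylor's formula.

\medskip\noindent\textbf{Results.}
We show that:
\textit{i}) the theorem holds as printed, and within the same bound the unmodified attack reaches a point whose joint criticality measure is strictly below $\epsilon$;
\textit{ii}) the loop exits within the bound for one objective, can run forever for two, and exits within the bound for any number once a one-line safeguard is added;
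\textit{iii}) the other theorem of \cite{chen}, on statistical stability, also has a short proof.
The proof of \textit{i}) does not depend on the remaining results.

\section{Related Work}
\label{sec:related}
\noindent\textbf{Target-following methods.}
The attack extends the single-objective method of Cartis, Gould and Toint \cite{cgt}, whose analysis is the closest earlier work.
The merit function, the target update, and the invariant that the merit equals $\epsilon$ are theirs.
Our formula for the targets restates that invariant.
Their corrigendum \cite{corr} withdraws Lemma 3.5 of \cite{cgt} and restores the complexity bound for a scaled criticality measure.
The obstruction in Prop.~\ref{prop:counter} is a different one, since it requires two objectives.
We know of no other proof of Eq.~(\ref{eq:claim}) for this attack.

\medskip\noindent\textbf{Short complexity proofs.}
Concise trust-region analyses are given in \cite{curtis}.
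The recent framework of \cite{rieussec} takes a lower bound on the radius as one of its basic conditions.
We borrow the idea of summing squared radii from the analysis of direct search \cite{gratton} and of stochastic trust regions \cite{blanchet}.
Our shortened step adapts the textbook proof of $\|\nabla h\|^2\le 2L(h-\inf h)$ \cite{nesterov}.
What we add is their combination, which charges accepted and rejected steps alike to $\hup-\hlow$.

\medskip\noindent\textbf{Margin bounds under dependence.}
Theorem~\ref{thm:stat} combines Bartlett's half-margin comparison \cite{bartlett} with Janson's coloring argument \cite{janson}.
Coloring was applied to ranking in \cite{usunier}.
We claim no new technique for that theorem.

\section{Preliminaries}
\label{sec:prelim}
\noindent\textbf{Threat model.}
Let $f:\mathbb{R}^n\to[0,1]^C$ be a classifier, and let $\cI(\bx)$ be the gradient of the probability of its predicted class.
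The $m=k(n-k)$ gaps $\cI_i-\cI_j$, $i\le k<j$, are denoted by $h_1,\dots,h_m$.
Given an input $\bx^{(0)}$, write $c(\bx)=f(\bx)-f(\bx^{(0)})$.
The attacker's problem is
\begin{equation}
\label{eq:problem}
\min_{\bx}\ [h_1(\bx),\dots,h_m(\bx)],\qquad \textnormal{s.t. } \|c(\bx)\|\le\epsilon .
\end{equation}

\noindent\textbf{Merit functions and criticality.}
The state of the attack consists of a point $\bx$, targets $t_1,\dots,t_m$, and a radius $\Delta$.
With $J$ the Jacobian of $c$, the merit functions and their convex models at this state are
\begin{align*}
\phi_\ell(\by)&=\|c(\by)\|+|h_\ell(\by)-t_\ell|,\\
l_\ell(\bd)&=\|c(\bx)+J(\bx)\bd\|+|h_\ell(\bx)+\nabla h_\ell(\bx)^\top\bd-t_\ell|.
\end{align*}
The individual and joint predicted decreases are
\begin{equation}
\label{eq:measures}
\chi_\ell=l_\ell(0)-\min_{\|\bd\|\le\Delta}l_\ell(\bd),
\qquad
r=\max_\ell l_\ell(0)-\min_{\|\bd\|\le\Delta}\max_\ell l_\ell(\bd).
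\end{equation}
As in \cite{chen}, the point is \emph{$\epsilon$-critical} for $\phi_\ell$ if $\chi_\ell\le\epsilon$.
The quantity $r$ is the same measure for $\max_\ell\phi_\ell$, and $r=\chi_1$ when $m=1$.
We write $r_p$ and $\Delta_p$ for the values after $p$ iterations.

\begin{algorithm}[ht]
\caption{The trust-region attack of \cite{chen}}
\label{alg:attack}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\bx^{(0)}$, $\epsilon>0$, $\Delta_0>0$, and $0<\gamma,\eta<1$.
\STATE Set $\bx=\bx^{(0)}$, $\Delta=\Delta_0$, and $t_\ell=h_\ell(\bx)+\|c(\bx)\|-\epsilon$ for all $\ell$.
\WHILE{$\min_\ell\chi_\ell\ge\epsilon$}
\STATE Let $\bd$ minimize $\max_\ell l_\ell(\bd)$ over $\|\bd\|\le\Delta$, and put $\by=\bx+\bd$.
\IF{$\phi_\ell(\bx)-\phi_\ell(\by)>\eta\,(l_\ell(0)-l_\ell(\bd))$ for all $\ell$}
\STATE Accept: $t_\ell\leftarrow h_\ell(\by)-|h_\ell(\by)-t_\ell|-\phi_\ell(\bx)+\phi_\ell(\by)$ for all $\ell$, then $\bx\leftarrow\by$.
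\ELSE
\STATE Reject: $\Delta\leftarrow\gamma\Delta$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\noindent\textit{Comments:}
(\textit{i}) The merit function in \cite{chen} writes $f$ for the residual $c$.
(\textit{ii}) Line 5 is the ratio test with its denominator cleared.
(\textit{iii}) Line 6 merges the two branches of the target update, which depend on the sign of $h_\ell(\by)-t_\ell$.
The pseudocode in \cite{chen} prints the old point in this sign test, but the invariants in their Lemma A.6 require the new one.

\medskip\noindent\textbf{Assumption 1}:
\textit{The functions $c$ and $h_\ell$ are continuously differentiable, and $\hlow\le h_\ell\le\hup$ on the feasible set for all $\ell$.}
We put $H=\hup-\hlow$.

\medskip\noindent\textbf{Assumption 2}:
\textit{The derivatives $J$ and $\nabla h_\ell$ are Lipschitz, with constants $L_J$ and $L_{g_\ell}$, within distance $\Delta_0$ of the feasible set.}

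\medskip
The short statement of Theorem 5.1 in \cite{chen} omits Assumption 2, but its proof uses these constants and its $\kappa$ depends on them (Lemma A.7 and Theorem A.10 there).
Fix $L>0$ with $L\ge L_J+\max_\ell L_{g_\ell}$.
Taylor's formula and the triangle inequality give
\begin{equation}
\label{eq:taylor}
\phi_\ell(\bx+\bd)\le l_\ell(\bd)+\tfrac{L}{2}\|\bd\|^2
\qquad\textnormal{for feasible $\bx$ and } \|\bd\|\le\Delta_0 .
\end{equation}

\section{Iteration Bound via Summation}
\label{sec:main}
Theorem~\ref{thm:main} bounds the predicted decreases of an entire run, whether or not the steps are accepted.
Part (a) gives the printed conclusion of \cite[Theorem 5.1]{chen} under its printed hypotheses.
Part (b) gives the convergence rate.
Complete proofs of all statements are in Appendix~\ref{app:proofs}.

\begin{theorem}
\label{thm:main}
Under Assumption 1, every run of Algorithm~\ref{alg:attack} has the following properties.
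\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=*]
\item Every iterate is feasible and satisfies $0\le r\le\chi_\ell\le\epsilon$ for all $\ell$.
\item If Assumption 2 also holds and $\epsilon\le1$, then, summing over all executed iterations,
\begin{equation}
\label{eq:main}
\sum_p r_p^2\le\kappa\,(\hup-\hlow),
\qquad
\kappa=\frac1\eta+\frac{L\Delta_0^2}{2\eta(1-\eta)(1-\gamma^2)} .
\end{equation}
Hence, after at most $(\hup-\hlow)\kappa/\epsilon^2$ iterations, the attack reaches a feasible point that is $\epsilon$-critical for every $\phi_\ell$ and has $r<\epsilon$.
If $m=1$, the loop exits there.
\end{enumerate}
\end{theorem}

\noindent\textit{Comments:}
\begin{itemize}[leftmargin=*]
\item By (a), even the initial point satisfies $\chi_\ell\le\epsilon$, so the printed definition says nothing about progress.
This is why we also prove the strict inequality in (b).
\item The constant $\kappa$ does not involve $\epsilon$, $H$, $m$ or $n$, and there is no logarithmic term to absorb.
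For $\epsilon>1$, the proof gives the same statement with $H/\eta^2$ in place of the first term $1/\eta$.
\item The proof of Eq.~(\ref{eq:main}) does not use the loop test.
Looping while $r\ge\tau$ therefore takes at most $\kappa H/\tau^2$ iterations for any $\tau>0$, however small compared with $\epsilon$.
\item The proof also gives
$\sum_p r_p\le H/\eta+L\Delta_0^2/(2(1-\eta)(1-\gamma^2))$.
Thus $r<\epsilon$ is in fact reached in $O(1/\epsilon)$ iterations.
This rate is specific to a measure taken over the current radius, as in Eq.~(\ref{eq:measures}).
\end{itemize}

\section{Analyses of termination and statistical robustness}
\label{sec:analysis}
\noindent\textbf{Termination with several objectives.}
The exit condition $\min_\ell\chi_\ell<\epsilon$ is stronger than $r<\epsilon$ when $m\ge2$.
Prop.~\ref{prop:counter} shows that no proof can deliver it for the unmodified attack.
In the example, each gap is easy to lower alone, but the two can only be lowered together at a vanishing rate.
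The example also refutes \cite[Lemma A.5]{chen}, which asserts that the joint step satisfies $l_\ell(0)-l_\ell(\bd)\ge\min(1,\Delta)\chi_\ell$ for all $\ell$.

\begin{proposition}
\label{prop:counter}
Use Euclidean norms, and fix $\gamma,\eta,\Delta_0$.
There is a smooth classifier $f:\mathbb{R}^3\to[0,1]^2$, with bounded derivatives of every order, for which the following holds with $k=1$ and $\bx^{(0)}=0$.
For every $0<\epsilon\le\min(1,\Delta_0)/30$, Algorithm~\ref{alg:attack} accepts every step and has $\chi_1=\chi_2=\epsilon$ forever.
\end{proposition}

The appendix of \cite{chen} also considers a variant of Eq.~(\ref{eq:problem}) in which $\bx-\bx^{(0)}$ is appended to $c$.
Theorem~\ref{thm:main} applies to it unchanged, but there the loop exits before its first iteration.
Indeed, at the initial state $l_\ell(\bd)=0$ would force $\bd=0$, while $l_\ell(0)=\epsilon$.
The minimum of $l_\ell$ over the ball is therefore positive, and $\chi_\ell<\epsilon$.

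\medskip\noindent\textbf{A one-line safeguard.}
The attacker only needs to flip one pair, so it may concentrate on one gap when joint progress slows.
This restores termination with the same constant.

\begin{proposition}
\label{prop:repair}
Add the following rule to Algorithm~\ref{alg:attack}: if the loop test passes but $r<\epsilon$, keep any one objective, discard the others, and repeat the test.
Under the hypotheses of Theorem~\ref{thm:main}(b), the loop exits after at most $(\hup-\hlow)\kappa/\epsilon^2$ iterations, at a feasible point with $\chi_\ell<\epsilon$ for some $\ell$.
\end{proposition}

\noindent\textbf{Criticality at unit radius.}
The factor $\min(1,\Delta)$ in \cite[Lemma A.5]{chen} suggests another convention, in which $\chi_\ell$ is measured over the unit ball.
We cover it for completeness.
This is the only place where we use the classical lower bound on the radius, as in \cite{cgt}.

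\begin{proposition}
\label{prop:unit}
Let Assumptions 1 and 2 hold, let $0<\tau\le1$, and put $\theta=\min\{\Delta_0,\gamma,2\gamma(1-\eta)/L\}$.
With any loop test, if the first $N$ iterations satisfy $r_p\ge\tau\min(1,\Delta_p)$, then
\[
N\le\frac{H}{\eta\theta\tau^2}+\log_{1/\gamma}\frac{\Delta_0}{\theta\tau}.
\]
\end{proposition}

\noindent\textit{Comments:}
Take $\tau=\epsilon$. For fixed $H>0$, absorbing the logarithm as in \cite{chen} gives Eq.~(\ref{eq:claim}).
(\textit{i}) By convexity, $r$ is at least $\min(1,\Delta)$ times the joint decrease over the unit ball.
So the latter also falls below $\epsilon$ within this bound, which for $m=1$ is termination under the unit-radius convention.
(\textit{ii}) On any run where the inequality of \cite[Lemma A.5]{chen} does hold, the loop test implies $r\ge\epsilon\min(1,\Delta)$.
Thus we recover termination on every run to which the original argument applies.

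\medskip\noindent\textbf{Statistical stability.}
Let $\cF$ be a class of saliency maps, let $h^{\cI}_\ell$ be the gaps of $\cI\in\cF$, and let $\bx'\sim\mathcal{D}$.
For a margin $u>0$, put
\[
R^{\textnormal{true}}(\cI)=\frac1m\sum_{\ell}\Pr\{h^{\cI}_\ell(\bx')<0\},
\qquad
R^{\textnormal{emp}}_u(\cI)=\frac1m\sum_{\ell}\mathbf{1}[h^{\cI}_\ell(\bx')<u].
\]
We read the empirical risk of \cite[Theorem 5.2]{chen} as evaluated at the random input, since the event there would otherwise not be random.
We also take $\mathcal{N}(\cF,\rho)$ to be the covering number in the supremum norm over inputs and features.
The bound then follows without a surrogate loss.

\begin{theorem}
\label{thm:stat}
Suppose that, for each $\cI\in\cF$, the gaps $h^{\cI}_\ell(\bx')$ can be colored with $\chi$ colors so that gaps of one color are mutually independent.
Then, for all $\epsilon>0$,
\[
\Pr\left\{\exists\,\cI\in\cF:\ R^{\textnormal{true}}(\cI)\ge R^{\textnormal{emp}}_u(\cI)+\epsilon\right\}
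\le\mathcal{N}\Bigl(\cF,\frac{\epsilon u}{8}\Bigr)\exp\Bigl(-\frac{2m\epsilon^2}{\chi}\Bigr).
\]
\end{theorem}

\section{Conclusion}
We derived the iteration bound of \cite{chen} from a telescoping sum and a geometric sum, with an explicit constant.
For several objectives, termination of the unmodified attack is false, and a one-line safeguard restores it.
As in the original theorem, criticality here refers to the merit functions.
We do not claim that the final point is Pareto critical or that a pair of features has been flipped.

\appendix
\section{Proofs}
\label{app:proofs}
The main theorem is proved in \ref{app:main}.
The propositions on termination are proved in \ref{app:term}, and the statistical bound in \ref{app:stat}.

\subsection{The iteration bound}
\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P_\ell=h_\ell+\|c\|$. We claim that every state satisfies
\[
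\|c(\bx)\|\le\epsilon
\quad\textnormal{and}\quad
t_\ell=P_\ell(\bx)-\epsilon .
\]
These relations imply $\phi_\ell(\bx)=l_\ell(0)=\epsilon$, so the joint step has $l_\ell(\bd)\le\epsilon-r$ for all $\ell$.
They hold initially, and a rejection does not affect them.
An accepted point has $\|c(\by)\|\le\phi_\ell(\by)\le\epsilon-\eta r\le\epsilon$, and line 6 reduces to $t_\ell\leftarrow P_\ell(\by)-\epsilon$.
The claim follows. Since $0\le l_\ell\le\max_j l_j$, so does (a).

For any $\by$, the value $\phi_\ell(\by)$ is at least $\|c(\by)\|$ and at least $P_\ell(\by)-t_\ell$.
Hence, for $\delta\ge0$,
\begin{equation}
\label{eq:key}
\phi_\ell(\by)\le\epsilon-\delta
\quad\Longrightarrow\quad
\by\textnormal{ is feasible and }\ \hlow\le P_\ell(\by)\le P_\ell(\bx)-\delta .
\end{equation}

\noindent\textbf{Accepted steps.}
By Eq.~(\ref{eq:key}), an accepted step lowers every $P_\ell$ by at least $\eta r$.
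Since $P_\ell(\bx^{(0)})=h_\ell(\bx^{(0)})$, all iterates have $\hlow\le P_\ell(\bx)\le\hup$, and
\begin{equation}
\label{eq:acc}
\sum_{\textnormal{accepted}}r_p\le H/\eta .
\end{equation}

\noindent\textbf{Rejected steps.}
For an $\ell$ that fails line 5, we have $\epsilon-\phi_\ell(\bx+\bd)\le\eta(\epsilon-l_\ell(\bd))$.
With Eq.~(\ref{eq:taylor}), this gives
\begin{equation}
\label{eq:rej}
(1-\eta)r\le(1-\eta)(\epsilon-l_\ell(\bd))\le\phi_\ell(\bx+\bd)-l_\ell(\bd)\le\tfrac L2\Delta^2 .
\end{equation}
Thus $s=2(1-\eta)r/(L\Delta^2)$ lies in $[0,1]$.
By convexity of $l_\ell$ and Eq.~(\ref{eq:taylor}), the shortened step $s\bd$ satisfies
\[
\phi_\ell(\bx+s\bd)\le\epsilon-sr+\tfrac L2s^2\Delta^2=\epsilon-\eta sr .
\]
Eq.~(\ref{eq:key}) now gives $\eta sr\le H$, that is, $r^2\le HL\Delta^2/(2\eta(1-\eta))$.

\medskip\noindent\textbf{Summation.}
The radii of the successive rejected steps are $\Delta_0,\gamma\Delta_0,\gamma^2\Delta_0,\dots$.
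For the accepted steps we use $r_p^2\le r_p$, which holds because $r_p\le\epsilon\le1$. Therefore
\[
\sum_p r_p^2\le\frac H\eta+\frac{HL\Delta_0^2}{2\eta(1-\eta)}\sum_{j\ge0}\gamma^{2j}=\kappa H .
\]
As long as $r\ge\epsilon$, the loop continues by (a), and each iteration adds at least $\epsilon^2$ to the sum.
This can happen at most $\kappa H/\epsilon^2$ times.
For $m=1$, the inequality $r<\epsilon$ is the exit condition.
\end{proof}

\noindent\textit{Comments:}
For $\epsilon>1$, square Eq.~(\ref{eq:acc}) to bound the accepted part of the sum by $H^2/\eta^2$.
The bound on $\sum_p r_p$ in Sec.~\ref{sec:main} is Eq.~(\ref{eq:acc}) plus the sum of the bounds on $r$ from Eq.~(\ref{eq:rej}).

\subsection{Termination}
\label{app:term}
\begin{proof}[Proof of Prop.~\ref{prop:counter}]
Use the coordinates
\[
\bx=u\,(1,-1,0)+v\,(1,0,-1)+w\,(1,1,1)/\sqrt3 .
\]
Choose $\mu>0$ with $e^{-\mu\Delta_0}>\eta$, and put $q(w)=1/(1+e^{\mu w})$ and $b=1/20$.
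Let $f=(F,1-F)$, where
\[
F=\tfrac34+b\bigl[q(w)\sin u+(1+q(w))\sin v-\cos(u-v)\bigr].
\]
All derivatives of $F$ are bounded, and $1/2<F<1$, so the first class is always predicted.
The two gaps are
\begin{align*}
h_1&=\cI_1-\cI_2=\partial_uF=b\,[\,q\cos u+\sin(u-v)\,],\\
h_2&=\cI_1-\cI_3=\partial_vF=b\,[\,(1+q)\cos v-\sin(u-v)\,].
\end{align*}
On the ray $u=v=0$, $w\ge0$, we have $c=0$ and $\cI_1>\cI_2>\cI_3$.
Consider a state on this ray with radius $\Delta_0$.
By the invariant in \ref{app:main}, $h_\ell-t_\ell=\epsilon$.
For a step with coordinates $(d_u,d_v,d_w)$, the models are
\[
l_{1,2}(\bd)=\sqrt2\,b\,|q\,d_u+(1+q)d_v|+|\epsilon+bq'd_w\pm b(d_u-d_v)| .
\]

\noindent\textbf{The loop test passes.}
The steps with coordinates $\mp\frac{\epsilon}{b(1+2q)}(1+q,-q,0)$ make $l_1$ and $l_2$ vanish, respectively.
Their length is at most $\sqrt2\,\epsilon/b\le\min(1,\Delta_0)$.
Thus $\chi_1=\chi_2=\epsilon$, over both the current ball and the unit ball.

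\medskip\noindent\textbf{The step stays on the ray.}
We have
\[
\max(l_1,l_2)=\sqrt2\,b\,|q\,d_u+(1+q)d_v|+b\,|d_u-d_v|+|\epsilon+bq'd_w| .
\]
The first two terms vanish together only if $d_u=d_v=0$.
Since $q'<0$ and $|d_w|\le\|\bd\|$, the unique minimizer over the ball is $(0,0,s)$, where $s=\min\{\Delta_0,\epsilon/(b|q'(w)|)\}$.
Each model predicts the decrease $b|q'(w)|s\in(0,\epsilon]$.

\medskip\noindent\textbf{The step is accepted.}
On $w\ge0$, the function $|q'|=\mu q(1-q)$ is decreasing, and $|q''|\le\mu|q'|$.
Hence
\[
e^{-\mu\Delta_0}|q'(w)|s\le q(w)-q(w+s)\le|q'(w)|s .
\]
By the upper bound, neither gap passes its target, so each merit function decreases by $b(q(w)-q(w+s))$.
By the lower bound, this is more than $\eta$ times the predicted decrease.
The next state is again on the ray with radius $\Delta_0$, and induction completes the proof.
\end{proof}

Along this run, $l_\ell(0)-l_\ell(\bd)=r_p\to0$ by Eq.~(\ref{eq:acc}), while $\min(1,\Delta)\chi_\ell$ is a positive constant.
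This contradicts \cite[Lemma A.5]{chen}.

\begin{proof}[Proof of Prop.~\ref{prop:repair}]
Compute $r$ from the objectives still in use.
Discarding objectives changes neither the point, the radius, nor the remaining target.
Eq.~(\ref{eq:acc}) follows as before from an objective that is never discarded.
The estimate for a rejected step involves only an objective that has been in use since the start.
So Eq.~(\ref{eq:main}) still holds.
With one objective left we have $r=\chi_\ell$, so the rule applies at most once.
Every executed iteration has $r\ge\epsilon$, and there are at most $\kappa H/\epsilon^2$ of them.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:unit}]
By Eq.~(\ref{eq:rej}), a rejection among the first $N$ iterations requires $\Delta\ge\min\{1,2(1-\eta)\tau/L\}$.
Hence $\Delta_p\ge\theta\tau$ for all $p\le N$, which allows at most $\log_{1/\gamma}(\Delta_0/(\theta\tau))$ rejections.
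It also gives $r_p\ge\theta\tau^2$ for $p<N$, so Eq.~(\ref{eq:acc}) allows at most $H/(\eta\theta\tau^2)$ accepted steps.
\end{proof}

\subsection{Statistical robustness}
\label{app:stat}
We use Hoeffding's lemma \cite{hoeffding}: if $Y$ has mean zero and takes values in an interval of length one, then $\mathbb{E}e^{\lambda Y}\le e^{\lambda^2/8}$ for all real $\lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
We may assume that $\epsilon\le1$ and that the covering number is finite.
Choose a member of $\cF$ from each ball of a smallest cover.
Every $\cI\in\cF$ is within $\epsilon u/4\le u/4$ of a chosen map $\cI'$, so their gaps differ by at most $u/2$.
Therefore
\[
\mathbf{1}[h^{\cI}_\ell<0]\le\mathbf{1}[h^{\cI'}_\ell<u/2]\le\mathbf{1}[h^{\cI}_\ell<u].
\]
Let $Z_\ell$ be the middle indicator at $\bx'$, and put $Y_\ell=\mathbb{E}Z_\ell-Z_\ell$.
If $R^{\textnormal{true}}(\cI)\ge R^{\textnormal{emp}}_u(\cI)+\epsilon$, then $\sum_\ell Y_\ell\ge m\epsilon$.
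Let $A_1,\dots,A_\chi$ be the color classes for $\cI'$.
H\"older's inequality, independence within each class, and Hoeffding's lemma give
\[
\mathbb{E}e^{\lambda\sum_\ell Y_\ell}
\le\prod_{a=1}^{\chi}\Bigl(\mathbb{E}e^{\lambda\chi\sum_{\ell\in A_a}Y_\ell}\Bigr)^{1/\chi}
\le e^{\lambda^2\chi m/8}.
\]
Markov's inequality with $\lambda=4\epsilon/\chi$ yields $\Pr\{\sum_\ell Y_\ell\ge m\epsilon\}\le e^{-2m\epsilon^2/\chi}$.
A union bound over the chosen maps finishes the proof.
\end{proof}

\end{document}
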